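# The Hordijk–Schweitzer–Tijms convergence theorem for denumerable state stochastic games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two-person zero-sum stochastic games with denumerably many states and compact action sets. Suppose that the average cost optimality equation has a solution $(g,v)$, with $g$ constant and $v$ at a bounded distance from the one-stage value. Under recurrence and aperiodicity conditions on the optimal stationary policies, and a tightness condition on one player, we show that the $n$-stage value minus $ng$ converges in every initial state. No irreducibility or contraction is assumed. The theorem of Hordijk, Schweitzer and Tijms for Markov decision models is a special case. Two examples show that imposing their hypotheses on each pair of stationary policies does not suffice for games.

## 1. INTRODUCTION

Let $v_n$ be the value of an undiscounted zero-sum stochastic game with denumerably many states and $n$ epochs. We ask when $v_n(i)-ng$ converges, where $g$ is the long-run average value. For one decision maker with finite action sets, Hordijk, Schweitzer and Tijms (1975), cited below as HST, proved convergence under four conditions. The optimality equation has a solution $(g,v)$, the function $v_1-v$ is bounded, every stationary policy is non-dissipative, and the minimizing policies have no periodic positive recurrent states.

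We prove a two-player theorem that contains theirs. The first two conditions are kept. The third is replaced by recurrence under optimal pairs of policies and tightness for one player. The fourth is replaced by a two-player form of aperiodicity. There may be infinitely many recurrent classes, and non-optimal pairs may be transient.

For one player, Schweitzer and Federgruen (1977) found exact conditions in the finite model. Unbounded costs were treated by Sennott (1991), Cavazos-Cadena and Fernández-Gaucherand (1996), Aviv and Federgruen (1999), and Arapostathis and Borkar (2019). Those papers go in another direction, and we do not claim to contain their results.

For finite games, convergent schemes were obtained by modifying or damping the iteration; see Federgruen (1980), van der Wal (1980) and Akian et al. (2023). Bounded undamped iterates are asymptotically periodic by Nussbaum (1990) and Sine (1990). For infinitely many states, the closest results known to us are those of Altman, Hordijk and Spieksma (1997) and Lins (2022). The former uses contraction conditions in a weighted norm. The latter needs a norm-compact orbit and a strict monotonicity of the kind produced by damping. We need none of these properties.

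With one player, the error $e_n=v_n-ng-v$ satisfies $e_{n+1}\le Pe_n$ for a fixed stochastic matrix $P$, and the proof in HST rests on this. With two players there is in general no such inequality. Instead we show that the extreme values of $e_n$ can be traced backwards in time through a fixed finite set of states. The use of $\limsup e_n$ and $\liminf e_n$ comes from HST. Tracing an extreme value backwards is familiar from proofs of the renewal theorem and also occurs in Lins (2022).

Section 2 gives the model, and section 3 proves the main result, theorem 2. Section 4 derives the theorem of HST and examines the need for the assumptions. Section 5 drops aperiodicity for recurrent games with finitely many classes.

## 2. MODEL

At times $t=0,1,\dots$ a system is in a state $X_t$ of a finite or denumerable set $I$. In state $i$, players 1 and 2 simultaneously choose actions $a\in A(i)$ and $b\in B(i)$. Player 1 pays $c(i,a,b)$ to player 2, and the next state is $j$ with probability $p_{ij}(a,b)$. The action sets are nonempty compact metric spaces, and $c$ and $p_{ij}$ are continuous in $(a,b)$. By Dini's theorem, the series $\sum_jp_{ij}(a,b)=1$ converges uniformly in $(a,b)$.

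Mixed actions $\alpha,\beta$ are probability measures on the action sets, and functions are extended to them by integration. Write $p_{iJ}=\sum_{j\in J}p_{ij}$. By continuity,

$$p_{iJ}(\alpha,\beta)=1\iff p_{iJ}(a,b)=1\ \text{ for all }a\in\operatorname{supp}\alpha,\ b\in\operatorname{supp}\beta. \tag{1}$$

A stationary policy, written $f$ for player 1 and $h$ for player 2, assigns a mixed action to each state. It is *pure* if it does not randomize. A *policy* is a sequence of such rules, one for each epoch.

A stationary pair $(f,h)$ gives a Markov chain with matrix $P(f,h)$. We call the chain, or the pair, *eventually recurrent* if from every initial state it reaches a recurrent state with probability one. Null recurrence is allowed. Every nonempty closed set of such a chain contains a recurrent class.

Call a function $u$ on $I$ *admissible* if, for each $i$, the series $\sum_jp_{ij}(a,b)u(j)$ converges absolutely and is continuous in $(a,b)$. Bounded functions are admissible. Let val denote the value in mixed actions of a continuous game on $A(i)\times B(i)$. Both players have optimal mixed actions in such a game. Given an admissible salvage cost $v_0$, the $n$-stage value is defined by

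$$v_n(i)=\operatorname{val}\Big\{c(i,a,b)+\sum_jp_{ij}(a,b)v_{n-1}(j)\Big\}. \tag{2}$$

**Assumption 1.** There are a number $g$ and an admissible function $v$ with

$$g+v(i)=\operatorname{val}\Big\{c(i,a,b)+\sum_jp_{ij}(a,b)v(j)\Big\}\qquad\text{for all }i\in I. \tag{3}$$

**Assumption 2.** $\sup_i|v_1(i)-v(i)|<\infty$.

Put $r(i,a,b)=c(i,a,b)-g+\sum_jp_{ij}(a,b)v(j)-v(i)$. For bounded $u$ let

$$\Phi_u(i,a,b)=r(i,a,b)+\sum_jp_{ij}(a,b)u(j),\qquad Tu(i)=\operatorname{val}\Phi_u(i,\cdot,\cdot).$$

Then (3) says that $T0=0$. Define

$$F_i(u)=\{\alpha:\Phi_u(i,\alpha,b)\le u(i)\text{ for all }b\},\qquad H_i(u)=\{\beta:\Phi_u(i,a,\beta)\ge u(i)\text{ for all }a\}.$$

Let $F(u)=\prod_iF_i(u)$ and $H(u)=\prod_iH_i(u)$, and let $F^*$ and $H^*$ be the unions of these sets over all bounded $u$. For $f\in F^*$ and a policy $R=(h_0,h_1,\dots)$ of player 2, put

$$\rho_n(i,f,R)=\sum_{t<n}E_{f,R}\{r(X_t,f(X_t),h_t(X_t))\mid X_0=i\}.$$

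The integrands are bounded above, and $\rho_n$ is bounded above uniformly in $n$, $i$ and $R$. The members of $H^*$ give the corresponding lower bound. In this sense $F^*$ and $H^*$ consist of *optimal* policies.

Call $f\in F^*$ *confining* if for every $i\in I$, $D>0$ and $\varepsilon>0$ there is a finite set $K$ such that

$$P_{f,R}\{X_n\notin K\mid X_0=i\}\le\varepsilon\qquad\text{for all $n$ and $R$ with }\rho_n(i,f,R)\ge-D.$$

**Assumption 3.**

(i) Every pair in $F^*\times H^*$ is eventually recurrent.

(ii) For every bounded $w$ with $Tw=w$, some member of $F(w)$ is confining.

Next we define the two-player counterpart of a periodic state. Given a stationary pair $(f,h)$ and a set $U\subset I$, put $U_0=U$, $V_0=I\setminus U$ and

$$\begin{aligned}
U_{n+1}&=\{i:\ p_{iU_n}(f(i),b)=1\text{ for some }b\in\operatorname{supp}h(i)\},\\
V_{n+1}&=\{i:\ p_{iV_n}(a,h(i))=1\text{ for some }a\in\operatorname{supp}f(i)\}.
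\end{aligned}\tag{4}$$

If both players keep to these supports, then player 2 can force $X_n\in U$ from $U_n$, and player 1 can force $X_n\notin U$ from $V_n$. By (1) and induction, $U_n\cap V_n=\emptyset$. A state *alternates* under $(f,h)$ if, for some $U$, it lies in $U_n$ for infinitely many $n$ and in $V_n$ for infinitely many $n$. Time-independent forcing sets were used by Akian, Gaubert and Hochart (2015) to study the solvability of (3).

**Assumption 4.** Under a pair in $F^*\times H^*$, no recurrent state alternates.

**Assumption 5.** No pair in $F^*\times H^*$ has two disjoint nonempty closed sets.

We shall show that assumptions 1–4 make $v_n-ng-v$ converge pointwise, and that assumption 5 makes the limit constant. By symmetry, assumption 3(ii) could be imposed on player 2 instead.

## 3. THE ASYMPTOTIC BEHAVIOUR OF THE VALUE

Assumptions 1 and 2 hold throughout this section. Put $e_n=v_n-ng-v$. Comparison of the payoffs of two games gives, for bounded $u$ and $u'$,

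$$Tu(i)-Tu'(i)\le\max_{a,b}\sum_jp_{ij}(a,b)\{u(j)-u'(j)\}. \tag{5}$$

**Lemma 1.** *Let $N=\sup_i|e_1(i)|$. Then $e_{n+1}=Te_n$ and $|e_n|\le N$ for all $n\ge1$. If uniformly bounded functions $u_k$ converge pointwise to $u$, then $Tu_k\to Tu$ pointwise.*

*Proof.* If $e_n$ is bounded, then $v_n$ is admissible and (2) gives $e_{n+1}=Te_n$. The bound follows by induction from (5) and $T0=0$. The last statement follows from (5) and the uniform convergence of $\sum_jp_{ij}(a,b)$. ∎

A *trajectory* is a sequence $x=(x_t)_{t\in\mathbb Z}$ of functions on $I$ with $|x_t|\le N$ and $x_{t+1}=Tx_t$. By lemma 1, the trajectories form a compact metrizable space under pointwise convergence. The shift $(\theta x)_t=x_{t+1}$ is a homeomorphism of this space.

A nonempty closed set $\Lambda$ of trajectories is *invariant* if $\theta\Lambda=\Lambda$. It is *minimal* if it is invariant and has no smaller invariant subset. We shall often use the following fact.

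(∗) *A nonempty closed set $E$ with $\theta^{-1}E\subset E$ contains a minimal set. In particular, if $E$ lies in a minimal set, it equals that set.*

Indeed, $\bigcap_{n\ge0}\theta^{-n}E$ is invariant, and Zorn's lemma applies by compactness.

Let $\Omega$ consist of all pointwise limits $x_t=\lim_ke_{n_k+t}$, $t\in\mathbb Z$, with $n_k\to\infty$. By lemma 1 and diagonalization, $\Omega$ is an invariant set, and

$$\max_{x\in\Omega}x_0(i)=\limsup_ne_n(i),\qquad\min_{x\in\Omega}x_0(i)=\liminf_ne_n(i). \tag{6}$$

We need a standard maximum principle.

**Lemma 2.** *Let $P$ be the matrix of an eventually recurrent chain, and let $d$ be bounded with $d\le Pd$. Then $d$ is constant on each recurrent class, and its supremum over $I$ equals its supremum over the recurrent states.*

*Proof.* The bounded submartingale $d(X_t)$ converges almost surely. Within a recurrent class every state is visited infinitely often, so $d$ is constant there. Finally, $d(i)\le E\{\lim_td(X_t)\mid X_0=i\}$. ∎

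The next lemma supplies the finite set on which the argument rests.

**Lemma 3.** *Let $C$ be a nonempty countable set. For each $i\in C$, let $Q(i)$ be a nonempty set of probability distributions on $C$, compact under pointwise convergence. Suppose that every chain whose rows are chosen from the sets $Q(i)$ has a recurrent state. Then there is a nonempty finite $K\subset C$ with $\mu(K)>0$ for all $i\in K$ and $\mu\in Q(i)$.*

*Proof.* Suppose not. Then every nonempty finite $J\subset C$ contains a state $i$ with a row $\mu\in Q(i)$ such that $\mu(J)=0$. Assign this row to $i$, delete $i$ from $J$, and repeat until $J$ is exhausted. Choose the remaining rows arbitrarily. Within $J$, the resulting chain can move only to states deleted earlier. So it has no cycle of positive probability inside $J$.

The matrices with no such cycle form a closed subset of the compact space $\prod_iQ(i)$, since they are defined by the vanishing of finite products of entries. These subsets are nonempty and decrease as $J$ grows. Hence some matrix has no cycle at all, and so has no recurrent state. This is a contradiction. ∎

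**Lemma 4.** *Let assumption 3(i) hold and let $\Lambda$ be invariant. Put $M(i)=\max_{x\in\Lambda}x_0(i)$ and $m(i)=\min_{x\in\Lambda}x_0(i)$, and suppose that $M\ne m$. Then there are a pair $(f,h)\in F^*\times H^*$, a recurrent class $C$ of this pair on which $M>m$, and a finite set $K\subset C$ such that the sets*

$$U(x)=\{i\in C:x_0(i)=M(i)\},\qquad V(x)=\{i\in C:x_0(i)=m(i)\}\qquad(x\in\Lambda)$$

*have the following properties.*

*(a) If $i\in U(x)$, then $p_{iU(\theta^{-1}x)}(f(i),b)=1$ for some $b\in\operatorname{supp}h(i)$.*

*(b) If $i\in V(y)$, then $p_{iV(\theta^{-1}y)}(a,h(i))=1$ for some $a\in\operatorname{supp}f(i)$.*

*(c) The set $Z=\{(x,y)\in\Lambda^2:U(x)\cap V(y)\cap K\ne\emptyset\}$ is nonempty and closed, and $(x,y)\in Z$ implies $(\theta^{-1}x,\theta^{-1}y)\in Z$.*

*Proof.* Let $x\in\Lambda$ with $x_0(i)=M(i)$, and let $\beta_x$ be optimal for player 2 in the game $\Phi_{x_{-1}}(i,\cdot,\cdot)$. Since $x_{-1}\le M$,

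$$M(i)\le\Phi_{x_{-1}}(i,\alpha,\beta_x)\le\Phi_M(i,\alpha,\beta_x)\qquad\text{for all }\alpha. \tag{7}$$

Likewise, let $y\in\Lambda$ with $y_0(i)=m(i)$, and let $\alpha_y$ be optimal for player 1 in $\Phi_{y_{-1}}(i,\cdot,\cdot)$. Then

$$m(i)\ge\Phi_{y_{-1}}(i,\alpha_y,\beta)\ge\Phi_m(i,\alpha_y,\beta)\qquad\text{for all }\beta. \tag{8}$$

Thus $\beta_x\in H_i(M)$ and $\alpha_y\in F_i(m)$. In particular, these two weakly compact sets are nonempty for every $i$.

Take a dense sequence $\alpha_1,\alpha_2,\dots$ in $F_i(m)$ and put $f(i)=\sum_k2^{-k}\alpha_k$. Then $f(i)\in F_i(m)$, and its support contains the support of every member of $F_i(m)$. Construct $h(i)\in H_i(M)$ in the same way.

Subtracting $\Phi_m(i,f(i),h(i))\le m(i)$ from $\Phi_M(i,f(i),h(i))\ge M(i)$ gives
$$M-m\le P(f,h)(M-m).$$
By lemma 2, $M-m$ equals a constant $\delta>0$ on some recurrent class $C$ of $(f,h)$.

Let $i\in C$, $\alpha\in F_i(m)$ and $\beta\in H_i(M)$. By (1), $p_{iC}(\alpha,\beta)=1$. Therefore

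$$\Phi_M(i,\alpha,\beta)-\Phi_m(i,\alpha,\beta)=\delta=M(i)-m(i).$$

The first term on the left is at least $M(i)$ and the second is at most $m(i)$. Hence they equal $M(i)$ and $m(i)$.

It follows that (7) holds with equality when $i\in U(x)$ and $\alpha\in F_i(m)$. Similarly, (8) holds with equality when $i\in V(y)$ and $\beta\in H_i(M)$. In these two cases, respectively,

$$p_{iU(\theta^{-1}x)}(\alpha,\beta_x)=1,\qquad p_{iV(\theta^{-1}y)}(\alpha_y,\beta)=1. \tag{9}$$

Taking $\alpha=f(i)$ and $\beta=h(i)$ and using (1), we obtain (a) and (b).

For $i\in C$ let $Q(i)=\{p_{i\cdot}(\alpha,\beta):\alpha\in F_i(m),\ \beta\in H_i(M)\}$. This is a compact set of distributions on $C$. Any choice of rows from these sets, completed by $(f,h)$ outside $C$, comes from a pair in $F^*\times H^*$ under which $C$ is closed. By assumption 3(i) it has a recurrent state in $C$. Let $K$ be given by lemma 3.

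The set $Z$ is nonempty because $M(i)$ and $m(i)$ are attained, and closed because $K$ is finite. Suppose $i\in U(x)\cap V(y)\cap K$. By (9), the distribution $p_{i\cdot}(\alpha_y,\beta_x)$ is carried by $U(\theta^{-1}x)\cap V(\theta^{-1}y)$. It also gives positive mass to $K$. This proves (c). ∎

**Theorem 1.** *Under assumptions 1, 2, 3(i) and 4, every minimal set consists of a single trajectory, which is constant in time.*

*Proof.* Let $\Lambda$ be minimal. It suffices to show that $M=m$. Suppose otherwise, and apply lemma 4.

Take $(x,y)\in Z$. The sets $U(\theta^{-t}x)\cap K$, $t\ge0$, cannot all be different. After replacing $(x,y)$ by a backward shift, we may therefore assume that
$$U(x)\cap K=U(\theta^{-s}x)\cap K\qquad\text{for some }s\ge1.$$

The set $E=\{z\in\Lambda:(x,z)\in Z\}$ is nonempty and closed. If $z\in E$, then $(\theta^{-s}x,\theta^{-s}z)\in Z$ by (c). Membership of $Z$ depends on the first trajectory only through $U(\cdot)\cap K$, so $\theta^{-s}z\in E$. Hence $\theta^{-1}$ maps the closed set $\bigcup_{k=0}^{s-1}\theta^{-k}E$ into itself, and by (∗) this set is $\Lambda$. In particular it contains $x$, so $(x,\theta^kx)\in Z$ for some $k\ge0$.

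By (c) and (∗), the nonempty closed set $\{z\in\Lambda:(z,\theta^kz)\in Z\}$ is also all of $\Lambda$. Thus $U(\theta^nx)\cap V(\theta^{n+k}x)$ meets $K$ for every $n\ge0$. Some $i\in K$ lies in this intersection for infinitely many $n$.

Start the recursion (4) with $U=U(x)$. As $V(x)$ is disjoint from $U(x)$, properties (a) and (b) give, by induction,
$$U(\theta^nx)\subset U_n,\qquad V(\theta^nx)\subset V_n\qquad(n\ge0).$$
So the recurrent state $i$ alternates under $(f,h)$, contrary to assumption 4. ∎

Theorem 1 does not exclude a slow drift of $e_n$ among the fixed points of $T$. This is where assumption 3(ii) enters.

**Lemma 5.** *Let assumption 3(ii) hold. If $w$ is a pointwise limit of a subsequence of $\{e_n\}$ and $Tw=w$, then $\limsup_ne_n\le w$.*

*Proof.* Let $f\in F(w)$ be confining. Fix $i$ and $\varepsilon>0$, and take the finite set $K$ belonging to $D=2N+1$. Given $k,n\ge1$, choose a policy $R$ whose action $h_t(j)$ is optimal for player 2 in $\Phi_{e_{k+n-t-1}}(j,\cdot,\cdot)$, for all $j$ and $t<n$. Iterating the one-step inequalities gives

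$$e_{k+n}(i)\le\rho_n(i,f,R)+E\,e_k(X_n),\qquad w(i)\ge\rho_n(i,f,R)+E\,w(X_n),$$

where $E$ refers to $(f,R)$ and $X_0=i$. The first inequality shows that $\rho_n(i,f,R)\ge-2N$. Hence $X_n\notin K$ has probability at most $\varepsilon$, and

$$e_{k+n}(i)-w(i)\le\max_{j\in K}|e_k(j)-w(j)|+2N\varepsilon\qquad\text{for all }n\ge1.$$

The maximum can be made arbitrarily small by the choice of $k$, and $\varepsilon$ was arbitrary. ∎

The last lemma is a two-player version of lemma 3 of HST.

**Lemma 6.** *Under assumptions 3(i) and 5, every bounded solution of $Tw=w$ is constant.*

*Proof.* Choose $f_0\in F(0)$, $h_0\in H(0)$, $f\in F(w)$ and $h\in H(w)$. Since $r(i,f_0(i),\cdot)\le0$, we have $w\le P(f_0,h)w$. The pair $(f_0,h)$ has a single recurrent class $C_1$, and lemma 2 gives $w=\sup w$ on $C_1$. For $i\in C_1$ and every $a$,

$$r(i,a,h(i))\ge w(i)-\sum_jp_{ij}(a,h(i))w(j)\ge0,$$

so $h(i)\in H_i(0)$. In the same way, $w=\inf w$ on the recurrent class $C_2$ of $(f,h_0)$, and $f(i)\in F_i(0)$ there.

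If $w$ is not constant, then $C_1$ and $C_2$ are disjoint. Let player 1 use $f$ on $C_2$ and $f_0$ elsewhere. Let player 2 use $h$ on $C_1$ and $h_0$ elsewhere. This pair lies in $F(0)\times H(0)$ and leaves both sets closed, contrary to assumption 5. ∎

The main result now follows.

**Theorem 2.** *Under assumptions 1–4, the limit*
$$w(i)=\lim_{n\to\infty}\{v_n(i)-ng-v(i)\}$$
*exists for every $i\in I$. The function $w$ is bounded, and $(g,v+w)$ solves (3). If assumption 5 also holds, then $w$ is constant.*

*Proof.* Take $\Lambda=\Omega$. By (6), $M=\limsup_ne_n$ and $m=\liminf_ne_n$. Suppose that $M\ne m$, and apply lemma 4.

The projection of $Z$ on its second coordinate is nonempty and closed, and $\theta^{-1}$ maps it into itself. By (∗) and theorem 1, it contains a constant trajectory $y_t=u$. Then $Tu=u$, and $u$ is a limit of a subsequence of $\{e_n\}$. So $M\le u$ by lemma 5. But $V(y)$ meets $K$, so $u(i)=m(i)<M(i)$ for some $i$. This contradiction proves convergence.

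Lemma 1 gives $|w|\le N$ and $Tw=w$. The last statement follows from lemma 6. ∎

**Remark.** For finite action sets, assumption 2 can be relaxed. Suppose that, for each initial state, the variables $|v_0-v|(X_n)$ are uniformly integrable over all $n$ and all pairs of policies. Let $u_L$ be $v_0-v$ truncated at $\pm L$. Iteration of (5), which remains valid when its sums converge absolutely, shows that $v_n$ is well defined and that
$$|e_n(i)-T^nu_L(i)|\le\sup E\{(|v_0-v|(X_n)-L)^+\mid X_0=i\}.$$
Here the supremum is over pairs of policies. It tends to zero as $L\to\infty$, uniformly in $n$. Hence $e_n(i)$ still has a finite limit under assumptions 1, 3 and 4, and this limit is constant under assumption 5.

## 4. THE ROLE OF THE ASSUMPTIONS

Call the game *tight* if, for each initial state, the distributions of $X_n$ over all $n$ and all pairs of policies form a tight family. Every game with finitely many states is tight.

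The next lemma gives ways to check the assumptions. Results of the type of its first assertion are due to Fisher (1968) and Kiefer et al. (2021).

**Lemma 7.**

*(a) If all pure stationary pairs are eventually recurrent, then so are all stationary pairs. A tight game satisfying assumption 1 satisfies assumption 3.*

*(b) Suppose that every nonempty set that is closed under some pure stationary pair contains a state $s$ with $p_{ss}(a,b)>0$ for all $a,b$. Then no state alternates under any pair.*

*(c) Suppose that the sets $\{j:p_{ij}(a,b)>0\}$ do not depend on $b$. Then a state that is recurrent and aperiodic under $(f,h)$ does not alternate under $(f,h)$.*

*Proof.* (a) Let $P=P(f,h)$, let $J$ be its set of transient states, and let $\eta(i)$ be the probability of staying in $J$ forever from $i$. Choose positive weights $\lambda_j$, $j\in J$, with sum at most $\varepsilon$, and put
$$\psi(i)=\eta(i)-\sum_{j\in J}\lambda_jP_{f,h}\{X_t=j\text{ for some }t\ge0\mid X_0=i\}.$$
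Then $\psi=0$ outside $J$, and $\psi\le P\psi$ with strict inequality on $J$. Choose a pure pair whose matrix $P'$ satisfies $P'\psi\ge P\psi$. By lemma 2, $P'\psi=\psi$ at the recurrent states of $P'$. These states therefore lie outside $J$, and lemma 2 gives $\psi\le0$. Thus $\eta\le\varepsilon$ for every $\varepsilon>0$, so $\eta=0$.

A path that stays among transient states almost surely leaves each finite set for good. So tightness implies assumption 3(i). It also makes every $f\in F^*$ confining.

(b) Fix $(f,h)$ and $U$. Let $W$ be the set of states that lie in infinitely many $U_n$ and infinitely many $V_n$. For $i\in W$, let $b$ be a limit point of actions $b_n$ that witness $i\in U_{n+1}$ in (4). Choose $a$ likewise for the sets $V_{n+1}$.

If $p_{ij}(a,b)>0$, then $p_{ij}(a,b_n)>0$ for infinitely many $n$, and $j\in U_n$ for these $n$ by (1). Similarly $j\in V_n$ infinitely often. So $W$ is closed under a pure pair, and if nonempty it contains a state $s$ as described. But $s\in U_{n+1}$ implies $s\in U_n$, and the same holds for $V_n$. Hence $s\in U_0\cap V_0$, which is impossible.

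(c) Here $U_n$ is the set of states from which the chain $P(f,h)$ is in $U$ at time $n$ with probability one. Thus $i\in U_{n+k}$ and $p^{(k)}_{ii}>0$ imply $i\in U_n$. An aperiodic recurrent state that lies in infinitely many $U_n$ therefore lies in all of them, and so in no $V_n$. ∎

Recall that a chain is *non-dissipative* if from every state it reaches a positive recurrent state with probability one.

**Corollary 1.** *Let player 2 have one action in each state, and let assumptions 1 and 2 hold. Suppose that every pure stationary policy is non-dissipative, and that the positive recurrent states of every pure policy in $F(0)$ are aperiodic. Then $e_n$ converges pointwise. The limit is constant if no pure policy in $F(0)$ has two disjoint nonempty closed sets.*

*Proof.* Assumption 3(i) follows from lemma 7(a).

If $Tw=w$, then $F(w)$ contains a pure policy. Its chain enters a positive recurrent class almost surely. In a class with stationary distribution $\pi$ we have $p_{jk}^{(n)}\le\pi_k/\pi_j$. Hence the distributions of $X_n$ are tight for each initial state, which gives assumption 3(ii).

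Now let $f\in F(u)$ with $u$ bounded. Since $r\ge0$, we have
$$u(i)\ge r(i,f(i))+P(f)u(i)\ge P(f)u(i).$$
Lemma 2, applied to $-u$, shows that $r(i,f(i))=0$ at the recurrent states of $f$. So there is a pure $f'\in F(0)$ with $f'(i)\in\operatorname{supp}f(i)$ at those states. Each recurrent class of $f$ contains a positive recurrent class of $f'$, whose transitions are also possible under $f$. It is therefore aperiodic, and lemma 7(c) gives assumption 4.

Under the last hypothesis $f$ has only one recurrent class, which gives assumption 5. Now apply theorem 2. ∎

The pure members of $F(0)$ are the policies that attain the minimum in the optimality equation. Under assumption 1(ii) of HST they are average cost optimal. So corollary 1 contains both parts of theorem 2 of HST.

Alternation is the exact obstruction to convergence in the following sense.

**Corollary 2.** *Fix the transition probabilities of a tight game with finite action sets. Then $e_n$ converges pointwise for all $c$ and $v_0$ satisfying assumptions 1 and 2 if and only if no stationary pair has an alternating recurrent state.*

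*Proof.* Sufficiency follows from lemma 7(a) and theorem 2. Conversely, let $i$ alternate under $(f,h)$ for the set $U$. Put $v_0=1_U$ and
$$c(j,a,b)=1\{a\notin\operatorname{supp}f(j)\}-1\{b\notin\operatorname{supp}h(j)\}.$$
Assumptions 1 and 2 hold with $g=0$ and $v=0$, and $0\le v_n\le1$. By induction, the actions in (4) guarantee $v_n=1$ on $U_n$ and $v_n=0$ on $V_n$. So $v_n(i)$ diverges. ∎

In both examples below $c=0$ and $v_0$ is bounded. Thus assumptions 1 and 2 hold with $g=0$ and $v=0$.

**Example 1.** *Ordinary aperiodicity cannot replace assumption 4.* Let $I=\{0,\dots,6\}$ and $D=\{0,1,3\}$, and calculate modulo 7. From $i\ge1$ the system moves to $i-1$. In state 0, player 1 chooses $a\notin D$ and player 2 chooses $b\in D$.

Each nonzero residue is a difference of two elements of $D$ in exactly one way. Hence $(b-D)\setminus(a-D)$ consists of 0 and one further element $k=k(a,b)\in\{1,\dots,6\}$. Let the system move from 0 to 6 or to $k-1$, each with probability $\frac12$. Under every stationary pair the chain is irreducible and aperiodic.

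Take $v_0(i)=1_D(-i)$. Then $v_n(i)=1_D(n-i)$ for all $n$. Indeed, the induction step is immediate for $i\ge1$. In state 0 the payoff is
$$\tfrac12\,1_D(n)+\tfrac12\,1_D(n-k(a,b)).$$
If $n\in D$, the choice $b=n$ makes it 1. Otherwise the choice $a=n$ makes it 0. So $v_n$ oscillates with period 7.

**Example 2.** *Positive recurrence cannot replace assumption 3(ii).* The construction is modelled on Fisher and Ross (1968).

From state 0 the system stays at 0 with probability $\frac12$, and moves to $(1,1)$ or $(2,1)$ with probability $\frac14$ each. From $(s,k)$, where $s\in\{1,2\}$ and $k\ge1$, it moves to 0 or $(s,k+1)$ with probability $\frac12$ each. If $k=l^2$ with $l\equiv s\pmod2$, player $s$ may instead send it into a corridor of $2^k$ further states. The corridor is traversed one state per epoch and leads to 0. Let $v_0=(-1)^s$ on the corridors of player $s$, and $v_0=0$ elsewhere.

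Put $W(0)=0$ and $W(s,k)=2^k+2$, and in a corridor let $W$ be the distance to 0. Then $1+\sum_jp_{ij}(a,b)W(j)\le W(i)$ for $i\ne0$. So the mean return time to 0 is at most 3 under all policies. In view of lemma 7(b), assumptions 3(i), 4 and 5 hold.

Suppose that $v_n(0)\to\lambda$. Take a large even $l$, put $k=l^2$ and $n=2^k$, and start in 0. Let player 1 play optimally for the horizon $n$, and let player 2 use the corridor at $(2,k)$ and no other. Let $\sigma$ be the first time $t$ at which one of the following occurs:

1. $X_t=(1,(l+1)^2)$;
2. $X_t$ lies in the corridor at $(2,k)$;
3. $X_t=0$ and $t\ge n/2$.

For large $l$ we have $\sigma\le n/2+(l+1)^2+2^{(l-1)^2}\le3n/4$.

Let $\pi_1$ and $\pi_2$ be the probabilities of stopping in cases 1 and 2. Let $\nu\le n/2$ be the expected number of visits to 0 before $\sigma$. Summing over the excursions from 0 gives
$$\pi_1\le\nu2^{-(l+1)^2-1}\to0,\qquad\pi_2=\nu2^{-k-1}\le\tfrac14,\qquad E\sigma\le3\nu.$$
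For large $l$, also $E\sigma\ge(1-\pi_1-\pi_2)n/2\ge n/4$. Hence $\nu\ge n/12$ and $\pi_2\ge1/24$.

In case 2 the system is still in the corridor at time $n$. Since $v_{n-t}(X_t)$ is a supermartingale,
$$v_n(0)\ge\pi_2-\pi_1+(1-\pi_1-\pi_2)\inf_{t\ge n/4}v_t(0).$$
Letting $l\to\infty$ and using $|\lambda|\le1$, we get $\lambda\ge\lambda+(1-\lambda)/24$. So $\lambda=1$. The same argument with odd $l$ and the players interchanged gives $\lambda=-1$. Thus $v_n(0)$ has no limit.

## 5. THE PERIODIC CASE

Without assumptions 3(ii) and 4, differences of the values still converge under the following condition, which allows null recurrence.

**Assumption 6.** Every pure stationary pair is eventually recurrent and has finitely many recurrent classes.

**Lemma 8.** *Under assumption 6 there is a finite set $K$ such that*

*(a) $K$ meets every nonempty set that is closed under some pure stationary pair;*

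*(b) $p_{iK}(a,b)>0$ for all $i\in K$ and all $a,b$.*

*Proof.* Suppose that no finite set satisfies (a). Let finite sets $K_n$ increase to $I$. Let $W_n$ be the union of all sets that avoid $K_n$ and are closed under some pure pair. The sets $W_n$ are nonempty and decrease to the empty set. For $i\in W_n\setminus W_{n+1}$ choose actions with $p_{iW_n}(a,b)=1$. Under the resulting pure pair every $W_n$ is closed, and so contains a recurrent class. This gives infinitely many classes. Hence some finite set $J_0$ satisfies (a).

Put $J_{n+1}=J_n\cup\{i:p_{iJ_n}(a,b)>0\text{ for all }a,b\}$. If $i$ lies in no $J_n$, compactness gives one pair $(a,b)$ with $p_{iJ_n}(a,b)=0$ for all $n$. So the complement of $\bigcup_nJ_n$ is closed under a pure pair. It avoids $J_0$ and is therefore empty.

By compactness, each $i$ has a finite set $G(i)$ with $p_{iG(i)}(a,b)>0$ for all $a,b$. We can take $G(i)\subset J_n$ when $i\in J_{n+1}\setminus J_n$. Let $K$ be the smallest set that contains $J_0$ and contains $G(i)$ whenever it contains $i$. It is finite, since $G$ lowers the index outside $J_0$, and it satisfies (a) and (b). ∎

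We use the following finite-dimensional theorem. Let $S:\mathbb R^\kappa\to\mathbb R^\kappa$ be order-preserving and commute with the addition of constants. Then every bounded orbit of $S$ converges to a periodic orbit (Nussbaum (1990), Sine (1990)). Its period is at most $\binom{\kappa}{\lfloor\kappa/2\rfloor}$ (Lemmens and Scheutzow (2005)).

**Theorem 3.** *Under assumptions 1, 2 and 6 there is an integer $q\ge1$, depending only on the transition probabilities, with the following properties.*

*(a) $v_{n+q}(i)-v_n(i)\to qg$ for all $i$. Under assumption 4 this also holds with $q=1$. Under assumptions 4 and 5, moreover, $v_n(i)-v_n(j)\to v(i)-v(j)$ for all $i,j$.*

*(b) If the game is tight, then $\lim_ne_{nq+s}(i)$ exists for all $i$ and $s\ge0$.*

*(c) Under assumption 3(ii), $e_n$ converges pointwise for every $v_0$ satisfying assumption 2 if and only if every bounded solution of $T^qu=u$ satisfies $Tu=u$.*

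*Proof.* Take $K$ from lemma 8, put $\kappa=|K|$, and let $q$ be the least common multiple of $1,\dots,\binom{\kappa}{\lfloor\kappa/2\rfloor}$.

For an invariant set $\Lambda$ and $k\in\mathbb Z$, put
$$d(i)=\max_{x\in\Lambda}\{x_k(i)-x_0(i)\},\qquad\delta(\Lambda,k)=\sup_id(i).$$
By (5), $d\le P(f,h)d$ for some pure pair. By lemmas 2 and 8(a), the supremum of $d$ is attained in $K$. So the closed set
$$\Lambda_k=\{x\in\Lambda:\max_K(x_k-x_0)=\delta(\Lambda,k)\}$$
is nonempty.

Let $x\in\Lambda_k$, with the maximum attained at $i\in K$. By (5), some row $p_{i\cdot}(a,b)$ is carried by the states where $x_{k-1}-x_{-1}=\delta(\Lambda,k)$. By lemma 8(b), one of these states is in $K$. Thus $\theta^{-1}\Lambda_k\subset\Lambda_k$.

Now let $\Lambda$ be minimal, so that $\Lambda_k=\Lambda$ by (∗). Take $x\in\Lambda$ and let $z_t$ be the restriction of $x_t$ to $K$. Then

$$\max_K(z_{t+k}-z_t)=\delta(\Lambda,k)\qquad\text{for all }t,k\in\mathbb Z. \tag{10}$$

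For $z\in\mathbb R^K$ define, coordinatewise,
$$Sz=\inf_t\{z_{t+1}+\max_K(z-z_t)\}.$$
This map is finite and order-preserving, and it commutes with the addition of constants. By (10), $\max_K(z_s-z_t)=\max_K(z_{s+1}-z_{t+1})$, which gives $Sz_s=z_{s+1}$.

The quoted theorem now yields $z_{t+q}-z_t\to0$ as $t\to\infty$. By (10), $\delta(\Lambda,q)=\delta(\Lambda,-q)=0$. So every trajectory in a minimal set has period $q$ on all of $I$.

(a) By (∗), the sets $\Omega_q$ and $\Omega_{-q}$ contain minimal sets. Hence $\delta(\Omega,\pm q)=0$, and every trajectory in $\Omega$ has period $q$. This means that $e_{n+q}-e_n\to0$ pointwise, and that every limit point $w$ of $\{e_n\}$ satisfies $T^qw=w$.

Under assumption 4, lemma 7(a) and theorem 1 allow the same argument with $q=1$. If assumption 5 also holds, every limit point is constant by lemma 6, so $e_n(i)-e_n(j)\to0$.

(b) Choose $n_k\to\infty$ with $e_{n_kq}\to w$. By iteration of (5), the difference $|T^ne_{n_kq}(i)-T^nw(i)|$ is at most the expectation of $|e_{n_kq}-w|(X_n)$ under some pair of policies started in $i$. By tightness this tends to zero as $k\to\infty$, uniformly in $n$. Since $T^qw=w$, we obtain $e_{nq+s}(i)\to T^sw(i)$.

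(c) If the condition holds, every limit point $w$ satisfies $Tw=w$. Then $w=\limsup_ne_n$ by lemma 5, so there is only one limit point. If instead $u$ is bounded and $T^qu=u\ne Tu$, then $v_0=v+u$ gives the non-constant periodic sequence $e_n=T^nu$. ∎

Example 2 satisfies assumptions 4, 5 and 6. So the relative values in a game can converge although $v_n-ng$ does not.
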